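# The Limit Laws of Self-Normalized Statistics in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

After an adaptive experiment, a one-step estimator divided by its empirical standard error is asymptotically normal if its average conditional variance converges in probability. We ask what else this statistic can converge to. We answer the question for designs that do not use the horizon and whose conditional variances stay within a constant factor of $t^\gamma$, for some $\gamma\in[0,1)$. A distribution $F$ is a limit law if and only if $\log(dF/d\Phi)$ and $\int_0^z(F-\Phi)/\phi$ are both bounded. Each such law is generated by a feedback rule that sets the next variance as a function of the current $z$-statistic, and this function is unique up to scale. We give a formula for the limit under feedback, which is normal only when the function is constant. As an application, we find the exact asymptotic coverage under the model auditing policy of Leiner et al. (2026). If auditing lowers the variance by a factor $k$, the coverage of the nominal 95% interval decays like $k^{-\lambda}$ with $\lambda\approx0.132$. Up to a constant factor, no design with the same range of variances does worse.

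## 1 Introduction

Bandit algorithms choose each action from the data collected so far, so the variance of an estimator depends on the path of the experiment. The simplest response is to divide the estimation error by the square root of its realized quadratic variation. An ordinary sandwich standard error does essentially this.

Lai and Wei (1982) justified normal approximations when the design stabilizes around a deterministic sequence. Shen et al. (2026) need stability only in the direction of the target. Leiner et al. (2026) treat functionals of M-estimands and allow the average conditional variance to converge in probability to a random limit. Outside this regime they reweight each round by an estimate of its inverse standard deviation, following Luedtke and van der Laan (2016), Hadad et al. (2021) and Bibaut et al. (2021).

The simulations of Leiner et al. contain an unusual policy, called *model auditing*. A retailer tracks the self-normalized statistic for a benchmark hypothesis. It explores uniformly while the benchmark is rejected, and otherwise favors a planned price. The statistic therefore controls its own variance, and their theory does not say what it converges to. The example also raises an inverse question. If the experiment may react to the statistic, which limit laws can it produce?

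Earlier results on non-normal limits treat either a given design or a worst case (Table 1). For i.i.d. observations, the limit laws of self-normalized sums were classified by Chistyakov and Götze (2004), following Logan et al. (1973). We know of no such classification for adaptive experiments.

**Table 1.** Non-normal limits under adaptive sampling. Appendix A gives further discussion.

| Work | Designs | Result |
|---|---|---|
| Zhang et al. (2020); Niu and Ren (2025) | fixed number of batches | limit as a function of Gaussian vectors |
| Han (2026) | Thompson sampling | limit through the invariant law of an SDE |
| Lin and Zhang (2017); Chen et al. (2023) | variances in an interval | limits of worst-case expectations |
| This paper | rescaled variances in an interval, horizon not used | the set of all limit laws |

**Summary of Contributions**

1. We derive the **limit law under feedback** (Theorem 1), when the variance is a function of the running statistic.
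2. We prove **two sharp constraints** on the limit under any design that does not use the horizon (Theorem 2). No structure is imposed on the policies beyond overlap and the range of the variances.
3. We show that these constraints are sufficient, which gives a **classification of limit laws** (Theorem 3). Each law comes from a unique feedback rule.
4. We compute the **coverage under model auditing** and show that this policy is least favorable up to a constant factor (Theorem 4).

**Paper Organization** Section 2 describes the model, Section 3 states the general results, Section 4 applies them to dynamic pricing, and Section 5 concludes. The proofs are in Appendices B and C.

**Notation** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\operatorname{osc}u=\sup u-\inf u$. The process $X$ is the Ornstein–Uhlenbeck diffusion with generator $\mathcal L\chi=\frac12(\chi''-z\chi')$. It is stationary under $\mathbb E$ and starts from $z$ under $\mathbb E_z$. For a distribution function $F$, put
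$$U_F(z)=2\int_0^z\frac{F(x)-\Phi(x)}{\phi(x)}\,dx.$$

## 2 Problem Setup

In round $t$ we observe a context, an action and an outcome, $O_t=(C_t,A_t,Y_t)$. The action is drawn from a known policy $\pi_t$ that is measurable with respect to the history $\mathcal F_{t-1}$. The history may include a pilot sample and auxiliary randomization. Let $P_e$ be the law of one observation under a fixed evaluation policy $\pi_e$, and let $w_t=\pi_e(A_t\mid C_t)/\pi_t(A_t\mid C_t)$.

The target is $\Psi=P_ef$. For a functional of an M-estimand, $f=m_\theta-\partial_\theta\ell_{\theta,\eta}[\alpha]$ is the uncentered influence function of Leiner et al. (2026), evaluated at the true parameters. We use only the following properties of $\varphi_e=f-\Psi$.

**Assumption 1.** Each context is drawn from a fixed law, independently of the history. Given the context and action, the outcome is drawn from a fixed kernel, independently of the history. Moreover, $0<P_e\varphi_e^4<\infty$.

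Then $\mathbb E[w_t\chi(O_t)\mid\mathcal F_{t-1}]=P_e\chi$, so $D_t=w_t\varphi_e(O_t)$ is a martingale difference. Define
$$\sigma_t^2=\mathbb E[D_t^2\mid\mathcal F_{t-1}],\qquad M_t=\sum_{j\le t}D_j,\qquad V_t=\sum_{j\le t}\sigma_j^2,\qquad Z_t=\frac{M_t}{\sqrt{V_t}},\qquad Z_0=0.$$

**Assumption 2.** There are constants $\gamma\in[0,1)$, $W<\infty$ and $0<\underline s\le\bar s<\infty$ such that, almost surely for all $t$,
$$\sup\pi_e/\pi_t\le Wt^\gamma,\qquad s_t:=t^{-\gamma}\sigma_t^2\in[\underline s,\bar s].$$

We call $K=\bar s/\underline s$ the *variance ratio*, and write $N_t=\sum_{j\le t}j^\gamma$. For $\gamma=0$ the assumption just says that the weights are bounded, since then $(P_e|\varphi_e|)^2\le\sigma_t^2\le WP_e\varphi_e^2$. Positive $\gamma$ allows exploration to decay like $t^{-\gamma}$. With $m_4=W^3P_e\varphi_e^4$, the two assumptions give
$$\mathbb E[D_t\mid\mathcal F_{t-1}]=0,\qquad \underline s\,t^\gamma\le\sigma_t^2\le\bar s\,t^\gamma,\qquad \mathbb E[D_t^4\mid\mathcal F_{t-1}]\le m_4t^{3\gamma}.\tag{1}$$

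In practice $f$ is replaced by $\mathcal F_{t-1}$-measurable estimates $\hat f_t$, which may depend on the horizon $T$. The one-step estimator and its self-normalized error are
$$\hat S_t=\frac{\sum_{j\le t}w_j\hat f_j(O_j)}{\sum_{j\le t}w_j},\qquad \hat Z_t=\frac{\sum_{j\le t}w_j\{\hat f_j(O_j)-\Psi\}}{\big[\sum_{j\le t}w_j^2\{\hat f_j(O_j)-\hat S_t\}^2\big]^{1/2}}.$$

**Assumption 3.** $T^{-1}\sum_{t\le T}P_e(\hat f_t-f)^2\to_p0$ and $T^{-1/2}\sum_{t\le T}|P_e(\hat f_t-f)|\to_p0$.

This is what Neyman orthogonality and the $T^{-1/4}$ nuisance rates of Leiner et al. provide. Assumptions 1–3 are in force throughout. By Lemma 1, $\hat Z_T-Z_T\to_p0$, so each result about $Z_T$ also holds for $\hat Z_T$.

A design is *horizon-free* if it is a single infinite sequence of policies, observed up to time $T$. Other designs may change with $T$, and for these the constants in Assumption 2 must not depend on $T$.

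## 3 Main Results

### 3.1 Designs driven by their own statistic

A *profile* is a measurable function $s:\mathbb R\to(0,\infty)$ with $\log s$ bounded. A design, horizon-free or not, is a *feedback design with profile $s$* if there are monitors $\tilde Z_t$ such that, for every $\epsilon>0$,
$$\Pr\{s_t=s(\tilde Z_t)\text{ for all }\epsilon T\le t\le T\}\to1,\qquad\max_{\epsilon T\le t\le T}|\tilde Z_t-Z_{t-1}|\to_p0.$$
This allows a warm-up period. By Lemmas 1 and 2, the monitor may be the feasible statistic $\hat Z$ at the most recent policy update, provided the longest gap between updates is $o_p(T)$.

For a profile $s$, define
$$J=\int_0^\infty\frac{e^{-r}}{s(X_r)}\,dr,\qquad h_s(z)=\mathbb E_z[1/J],\qquad u_s(z)=\mathbb E_z[\log(1/J)],$$
$$q_s=\frac{h_s}{s},\qquad F_s(z)=\int_{-\infty}^zq_s\,d\Phi.$$

**Theorem 1 (Limit law under feedback).** *For every profile, $F_s$ is a distribution function, $h_s$ is continuous, $u_s$ is continuously differentiable, and*
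$$F_s=\Phi+\tfrac12\phi\,u_s'.\tag{2}$$
*If $s$ is continuous almost everywhere, then $Z_T\Rightarrow F_s$ under every feedback design with profile $s$.*

The factor $1/s$ in the density reflects an inspection paradox. On the clock $\log V_t$, the statistic behaves like the stationary process $X$ under any design. The analyst instead stops after a fixed number of rounds, and more rounds are spent where the variance per round is small.

The proof also shows that $V_T/N_T$ converges in distribution. By Theorem 3 below, $F_s\ne\Phi$ for every nonconstant profile. So the convergence in probability required in Theorem 3 of Leiner et al. cannot be weakened to convergence in distribution.

### 3.2 The set of all limit laws

A general design can depend on the whole history. Its limit law nevertheless obeys two constraints.

**Theorem 2 (Constraints on horizon-free designs).** *Suppose $Z_T\Rightarrow F$ under a horizon-free design with variance ratio $K$. Then $F$ is absolutely continuous, and*
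$$\frac1K\le\frac{dF}{d\Phi}\le K,\qquad\operatorname{osc}U_F\le\log K.\tag{3}$$
*If $Z_T$ does not converge, the same conclusions hold for every weak limit point of the logarithmic averages $\sum_{t\le T}t^{-1}\mathrm{Law}(Z_t)\big/\sum_{t\le T}t^{-1}$.*

The second constraint limits the calibration error that can accumulate over any range of critical values. Both constraints are sharp:

- If $s=\underline s$ on $(-\infty,0)$ and $s=\bar s$ on $[0,\infty)$, then $u_s$ tends to $\log\underline s$ at $-\infty$ and to $\log\bar s$ at $+\infty$. By (2), $\operatorname{osc}U_{F_s}=\log K$.
- If $s$ takes one extreme value on $[-\eta,\eta]$ and the other elsewhere, then $q_s(0)\to K^{\pm1}$ as $\eta\downarrow0$.

The proof uses only (1). It therefore also covers the usual $z$-statistic for an arm mean under any horizon-free bandit algorithm with clipped probabilities, when rewards have four moments.

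Our main result is the converse.

**Theorem 3 (Classification of limit laws).** *Fix $\gamma\in[0,1)$, the context law, the outcome kernel and the target. Suppose some set of actions $\mathcal A_0$ has $0<\pi_e(\mathcal A_0\mid C)<1$ almost surely. For a distribution function $F$, the following are equivalent.*

*(i) $Z_T\Rightarrow F$ under some horizon-free design satisfying Assumption 2.*

*(ii) $F$ is absolutely continuous, and $\log(dF/d\Phi)$ and $U_F$ are bounded.*

*(iii) $F=F_s$ for some profile $s$.*

*The profile is unique up to a constant factor and null sets. If $1/Q\le dF/d\Phi\le Q$, it can be chosen with*
$$\sup s/\inf s\le2Q^{2Q+1}\exp(2Q\operatorname{osc}U_F).\tag{4}$$

Thus, however a horizon-free algorithm uses contexts and outcomes, any limit law it produces is also produced by a rule that looks only at the running statistic. The design we construct for (i) uses the true data distribution, since its purpose is to show that the law occurs.

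**Example 1 (The center is unconstrained).** Suppose $F=\Phi$ outside a bounded interval, and $F$ has a density bounded above and away from zero inside it. Then $F$ is a limit law. It can have any number of modes, or a spike just beyond $1.96$.

**Example 2 (The tails are rigid).** No Student law, and no normal law other than $N(0,1)$, is a limit law. Further, let $\alpha_F(c)=1-F(c)+F(-c)$ be the true size of the two-sided test with critical value $c$. By (3),
$$\left|\int_a^b\frac{\alpha_F(c)-\alpha_\Phi(c)}{\phi(c)}\,dc\right|\le\log K\qquad(0\le a<b).$$
Since $\alpha_\Phi(c)/\phi(c)\sim2/c$ is not integrable,
$$\liminf_{c\to\infty}\frac{\alpha_F(c)}{\alpha_\Phi(c)}\le1\le\limsup_{c\to\infty}\frac{\alpha_F(c)}{\alpha_\Phi(c)}.$$
No limit law inflates all small significance levels by even 1%, however large $K$ is.

**Example 3 (Using the horizon changes the answer).** Let the variance be $1$ for $T/2$ rounds. Keep it at $1$ if $Z_{T/2}\in E=\bigcup_{j\ge0}[4^j,2\cdot4^j]$, and otherwise raise it to $7$. With $\xi\sim N(0,1)$, the limit satisfies
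$$\frac{dF}{d\Phi}(z)=\Pr\left\{\frac{z+\xi}{\sqrt2}\in E\right\}+\Pr\left\{\frac{z+\sqrt7\xi}{\sqrt8}\notin E\right\}.$$
This tends to zero along $z=3\sqrt2\cdot4^j$, so $F$ violates (ii).

## 4 Application to Dynamic Pricing

Fix $\alpha\in(0,1)$ and $c=\Phi^{-1}(1-\alpha/2)$. An *audit design* is a feedback design whose profile equals $s_{\rm in}$ on $[-c,c]$ and $s_{\rm out}$ elsewhere. Put
$$k=\frac{s_{\rm in}}{s_{\rm out}},\qquad\Gamma=\int_0^\infty e^{-r}\mathbf 1\{|X_r|>c\}\,dr,\qquad \mathrm{cov}(k)=\lim_{T\to\infty}\Pr(|Z_T|\le c).$$
Let $\lambda$ be the smallest Dirichlet eigenvalue of $-\mathcal L$ on $(-c,c)$. It is the smallest positive root of ${}_1F_1(-\lambda;\frac12;\frac{c^2}2)=0$. Let $\psi>0$ be its eigenfunction, normalized in $L^2(\Phi)$, and put $a_c=(\int_{-c}^c\psi\,d\Phi)^2$.

**Theorem 4 (Coverage under auditing).**

*(a) The limiting density jumps by the factor $k$ as $|z|$ increases through $c$, and*
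$$\mathrm{cov}(k)=\mathbb E\left[\frac{\mathbf 1\{|X_0|\le c\}}{1+(k-1)\Gamma}\right].\tag{5}$$
*This is strictly decreasing in $k$ and equals $1-\alpha$ at $k=1$. Moreover,*
$$\frac{(1-\alpha)^2}{1-\alpha+(k-1)b_c}\le\mathrm{cov}(k)\le1-\alpha-\Big(1-\frac1k\Big)b_c,\tag{6}$$
*where $b_c=\{(1+c^2)\alpha-2c\phi(c)\}\{c\phi(c)+\tfrac12(1+c^2)(1-\alpha)\}$.*

*(b) Let $c\ge\sqrt2$. Then $\mathbb E_c[\Gamma^{-\lambda}]<\infty$, and as $k\to\infty$,*
$$\mathrm{cov}(k)\sim\frac{\pi\lambda}{\sin\pi\lambda}\,\mathbb E_c[\Gamma^{-\lambda}]\;a_ck^{-\lambda}.$$

*(c) Every design with variance ratio $k\ge1$, horizon-free or not, has $\liminf_T\Pr(|Z_T|\le c)\ge a_ck^{-\lambda}$.*

Part (b) applies at every confidence level of 85% or more. At 95%, $b_c\approx0.0313$ and $\lambda\approx0.132$. By (b) and (c), an adversary who knows the horizon and the data distribution can reduce coverage below that of auditing only by a factor that is bounded in $k$.

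**Model auditing.** In Leiner et al. (2026) there are ten prices, and $\pi_e$ is uniform. While the benchmark is rejected, prices are sampled uniformly. Otherwise the planned price has probability $0.9$ and each other price has probability $1/90$.

Fix the planned price, and let $\omega$ be its share of $P_e\varphi_e^2$. When the benchmark equals the target, their monitor is $\hat Z_t$ computed on the rounds after the pilot. Their fully adaptive and randomly updated regimes are then audit designs with
$$k=9(1-\omega)+\omega/9.$$
The self-normalized interval therefore undercovers in the limit, unless the planned price carries at least 90% of the variance. For $k=9$, (6) places the coverage of the 95% interval between $0.751$ and $0.923$. Their IPW regression baseline also uses the pilot observations, so (5) does not apply to it exactly.

**Test-and-deploy.** This rule from the same study explores uniformly while the benchmark is not rejected, and otherwise favors the empirical revenue leader. Suppose the benchmark is true and the best price is unique. The leader then settles on that price, and we obtain an audit design with $1/k=9(1-\omega)+\omega/9$, where $\omega$ is now the share of the best price. For $\omega<0.9$ the interval is conservative. At $k=1/9$ its limiting coverage is at least $0.978$.

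## 5 Conclusion

For horizon-free designs with a bounded variance ratio, we have determined every limit law of the self-normalized statistic and matched each to a unique feedback profile. Model auditing is among the simplest nonconstant profiles, and it already attains the worst order of undercoverage.

Three questions remain. The classification ranges over all finite $K$, and the gap between (3) and (4) leaves open the exact set of laws for a given $K$. Unbounded variance ratios, which arise under unclipped Thompson sampling, are not covered. Finally, Theorem 4 applies to auditing when the benchmark is true, and we have not treated benchmarks at distance $T^{-1/2}$ from the target.

## Appendix A. Relationship to Prior Work

**Adaptive experiments.** Saco (2026) also studies self-normalization with a random quadratic variation. Han (2026) obtains a non-normal limit for Thompson sampling from a stationary process in logarithmic time, a viewpoint that we share. That algorithm falls outside Assumption 2. Peng and Zhou (2020) show that adaptively chosen variances can inflate the size of a test.

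**Prescribing a marginal law.** The closest inverse results concern a martingale divided by $\sqrt t$, whose variance is a function of that ratio (Madan and Yor, 2002; Gunaratne et al., 2005). The ratio is then a one-dimensional diffusion, and the variance function can be read from a Fokker–Planck equation. Gyöngy (1986) gives the general principle of reproducing marginals by a Markov rule. Our statistic is not Markov, because its denominator remembers past variances. The equation $q_s=q$ is consequently nonlinear and nonlocal in $s$, and the constraint on $U_F$ comes from this memory.

**Borrowed tools.** The scaling argument in Theorem 1 is the random Brownian scaling method of Pitman and Yor (1992) and Yor (1995). Normality after reweighting, in the proof of Theorem 2, is an averaged form of the almost sure central limit theorem for martingales (see Bercu, 2004). Lemma 3 solves Stein's equation. The exponent $\lambda$ is Breiman's (1967) exponent for the exit time from a square-root boundary.

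## Appendix B. Deferred Proofs

Write $g=1/s$. For a Brownian motion $B$, let $\beta_v=B_v/\sqrt v$. Then $X_r=\beta_{e^{-r}}$ is the stationary Ornstein–Uhlenbeck process, and $J=\int_0^1g(\beta_v)\,dv$. Define
$$J_r=\int_0^\infty e^{-x}g(X_{r+x})\,dx,\qquad R_r=g(X_r)/J_r.$$
Then $J_0=J$ and $q_s(z)=\mathbb E_zR_0$. Differentiating $J_r$ gives
$$\tfrac{d}{dr}\log J_r=1-R_r\quad\text{for almost every }r.\tag{7}$$

### B.1 Proof of Theorem 1

**Identifying the law.** Let $I(v)=\int_0^vg(\beta_x)\,dx$. This is a bi-Lipschitz increasing function, and we write $\tau_y=I^{-1}(y)$. By Brownian scaling, the law of $\beta_{\tau_y}$ does not depend on $y$, and $(\beta_v,I(v))$ has the law of $(\beta_1,vJ)$. For bounded measurable $\chi$, the substitution $y=I(v)$ gives
$$\begin{aligned}
\mathbb E\chi(\beta_{\tau_1})&=\mathbb E\int_1^e\chi(\beta_{\tau_y})\frac{dy}y=\int_0^\infty\mathbb E\left[\chi(\beta_v)\frac{g(\beta_v)}{I(v)}\mathbf 1\{1\le I(v)\le e\}\right]dv\\
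&=\mathbb E\left[\chi(\beta_1)\frac{g(\beta_1)}J\int_{1/J}^{e/J}\frac{dv}v\right]=\int\chi\,q_s\,d\Phi.
\end{aligned}$$
So $F_s$ is the distribution function of $\beta_{\tau_1}$.

**Continuity.** Couple the starting points by $X_r^z=ze^{-r/2}+X_r^0$. For $r>0$, the variable $X_r^0$ has a bounded density, and translation is continuous in $L^1_{\rm loc}$. Hence $\mathbb E|g(X_r^{z'})-g(X_r^z)|\to0$ as $z'\to z$. It follows that $J$ depends continuously on $z$ in $L^1$. Since $\log J$ is bounded, $h_s$ and $u_s$ are continuous.

**Showing (2).** Let $\mathsf P_r$ be the semigroup of $X$, which is symmetric in $L^2(\Phi)$. By (7) and the Markov property,
$$\mathsf P_ru_s-u_s=\int_0^r\mathsf P_x(q_s-1)\,dx.$$
Integrate against $\chi\,d\Phi$ with $\chi\in C_c^\infty$, move the semigroup onto $\chi$, divide by $r$ and let $r\downarrow0$. This gives $\int u_s\mathcal L\chi\,d\Phi=\int(q_s-1)\chi\,d\Phi$. By Lemma 3 and continuity, $u_s-U_{F_s}$ is constant, which is (2).

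**Convergence.** Take $B$ and $t(v)$ from Lemma 2. We first show, for any profile and any design, that $Z_T\Rightarrow F_s$ whenever
$$\mathbf 1\{t(v)\le T\}\,\big|1/s_{t(v)}-g(\beta_v)\big|\to_p0\quad\text{for each }v\in(0,\bar s).\tag{8}$$
The set of $v$ with $t(v)=t$ is an interval of length $\sigma_t^2/N_T$. Therefore
$$\int_0^{V_T/N_T}\frac{dv}{s_{t(v)}}=\frac1{N_T}\sum_{t\le T}\frac{\sigma_t^2}{s_t}=1.$$
By (8) and bounded convergence, $I(V_T/N_T)\to_p1$, and so $V_T/N_T-\tau_1\to_p0$. Lemma 2 and the continuity of $\beta$ now give $Z_T-\beta_{\tau_1}\to_p0$.

For a feedback design, Lemma 2 gives $\tilde Z_{t(v)}-\beta_v\to_p0$ on $\{t(v)\le T\}$. The standard normal variable $\beta_v$ is almost surely a continuity point of $g$. Hence (8) holds. ∎

### B.2 Proof of Theorem 2

Put
$$\epsilon_t=\frac{(t+1)^\gamma}{N_t}\sim\frac{1+\gamma}t,\qquad\rho_t=\frac{s_{t+1}N_t}{V_t}\in[K^{-1},K],\qquad L_t=\log\frac{V_t}{N_t}\in[\log\underline s,\log\bar s].$$
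Both $\rho_t$ and $L_{t+1}$ are $\mathcal F_t$-measurable. Since $V_{t+1}/V_t=1+\rho_t\epsilon_t$ and $N_{t+1}/N_t=1+\epsilon_t$,
$$L_{t+1}-L_t=(\rho_t-1)\epsilon_t+O(t^{-2}).\tag{9}$$

**One-step expansion.** We have $Z_{t+1}=(1+\rho_t\epsilon_t)^{-1/2}Z_t+D_{t+1}/\sqrt{V_{t+1}}$. Expand $\chi\in C_c^\infty$ to second order around the first summand. By (1) and Cauchy–Schwarz, $\mathbb E[|D_{t+1}|^3\mid\mathcal F_t]=O(t^{2\gamma})$. The expected remainder is thus $O(t^{2\gamma}N_t^{-3/2})=O(t^{-(3-\gamma)/2})$. Next expand in $\epsilon_t$, which is uniform in $Z_t$ because $\chi$ has compact support. We obtain
$$\mathbb E[\chi(Z_{t+1})\mid\mathcal F_t]=\chi(Z_t)+\rho_t\epsilon_t\mathcal L\chi(Z_t)+O(t^{-(3-\gamma)/2}).\tag{10}$$
The error bounds in (9) and (10) are deterministic and summable.

**Averaging.** The sequences $\mathbb EL_t$, $\mathbb E\chi(Z_t)$ and $\mathbb E[L_t\chi(Z_t)]$ are bounded. Summing their increments shows that $\sum_{t\le T}\epsilon_t\mathbb EH_t=O(1)$ for each of
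$$H_t=\rho_t-1,\qquad H_t=\rho_t\mathcal L\chi(Z_t),\qquad H_t=\rho_tL_t\mathcal L\chi(Z_t)+(\rho_t-1)\chi(Z_t).$$
The $\epsilon_t$-weighted averages of the laws of $(Z_t,L_t,\rho_t)$ are tight, because $\mathbb EZ_t^2\le K$. Under either hypothesis of the theorem, they have a subsequential limit $(Z,L,\rho)$ with $Z\sim F$. Since $\sum\epsilon_t=\infty$,
$$\mathbb E\rho=1,\qquad\mathbb E[\rho\,\mathcal L\chi(Z)]=0,\qquad\mathbb E[\rho L\,\mathcal L\chi(Z)]=\mathbb E[(1-\rho)\chi(Z)].\tag{11}$$

**Reweighting.** Let $\tilde{\mathbb E}[\cdot]=\mathbb E[\rho\,\cdot]$, and let $\nu$ be the law of $Z$ under this probability measure. The second identity in (11) says that $(\nu'+z\nu)'=0$ in the sense of distributions. So $\nu$ has density $\phi(z)\{a+b\int_0^z1/\phi\}$. Nonnegativity forces $b=0$, and hence $\nu=\Phi$.

It follows that $dF/d\Phi=q$, where $q(z)=\tilde{\mathbb E}[1/\rho\mid Z=z]\in[K^{-1},K]$. Let $u(z)=\tilde{\mathbb E}[L\mid Z=z]\in[\log\underline s,\log\bar s]$. The third identity in (11) reads
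$$\int u\,\mathcal L\chi\,d\Phi=\int(q-1)\chi\,d\Phi.$$
By Lemma 3, $U_F$ equals $u$ up to a constant almost everywhere. Hence $\operatorname{osc}U_F\le\log K$. ∎

### B.3 Proof of Theorem 3

Theorem 2 shows that (i) implies (ii).

**Showing that (ii) implies (iii).** Take a version of $q=dF/d\Phi$ with values in $[1/Q,Q]$. If $Q=1$, a constant profile works. Otherwise put
$$d=\log Q+\operatorname{osc}U_F>0,\qquad G=2Qe^{2Qd}.$$
We solve $g=q/h_{1/g}$ with $g$ truncated to $[1,G]$, and then show that the truncation has no effect.

The map
$$g\mapsto\min\{G,\max\{1,q/h_{1/g}\}\}$$
preserves pointwise order. Its iterates from $g\equiv1$ therefore increase to a limit $g$, which is a fixed point by dominated convergence. Put $s=1/g$ and $h=h_s$, so that $q_s=gh$. Both $q_s$ and $q$ integrate to one against $\Phi$. It is thus enough to show that one of them dominates the other everywhere.

Let $E=\{q/h>G\}$. Outside $E$ we have $g\ge q/h$, that is, $q_s\ge q$. If $E$ is empty we are done, so assume it is not.

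*Step 1: a maximum principle.* Let $\Delta=u_s-U_F$. By (2), $\phi\Delta'=2(F_s-F)$. On each component interval of $\mathbb R\setminus\bar E$, the function $F_s-F$ is nondecreasing.

- On a bounded component, $\Delta'$ can change sign only from negative to positive. So $\Delta$ is largest at an endpoint.
- On a component $(a,\infty)$, the function $F_s-F$ increases to zero, so $\Delta\le\Delta(a)$.
- On a component $(-\infty,b)$, it increases from zero, so $\Delta\le\Delta(b)$.

By continuity, $\sup_{\mathbb R}\Delta=\sup_E\Delta$. On $E$, Jensen's inequality gives $u_s\le\log h<\log(Q/G)$. Hence $u_s\le d-\log G$ everywhere, which means
$$\mathbb E_z\log(G/J)\le d\quad\text{for all }z.\tag{12}$$

*Step 2: bounding $h$.* Since $J\le G$, Markov's inequality and (12) give
$$\Pr\nolimits_z(J<Ge^{-2Qd})\le\frac1{2Q}.$$
Let $H=\sup h$, which lies in $[1/G,1]$. The fixed-point equation gives $g\ge\min\{G,1/(QH)\}=1/(QH)$. So $1/J\le QH$ on every path. Splitting $\mathbb E_z[1/J]$ according to the event above,
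$$H\le\frac{e^{2Qd}}G+\frac{QH}{2Q}=\frac1{2Q}+\frac H2.$$
Thus $H\le1/Q$, and $q/h\ge1$ everywhere. The fixed-point equation now gives $g\le q/h$, that is, $q_s\le q$. This proves (iii). The bound (4) holds because its right side equals $G$.

**Uniqueness.** Let $s$ and $\tilde s$ be two profiles. Build $(J_r,R_r)$ and $(\tilde J_r,\tilde R_r)$ from the same stationary process $X$, and put $\Lambda_r=\log(J_r/\tilde J_r)$. By (7), $\Lambda_r'=\tilde R_r-R_r$. All these processes are bounded and stationary, so
$$0=\mathbb E\Lambda_1^2-\mathbb E\Lambda_0^2=2\,\mathbb E[\Lambda_0(\tilde R_0-R_0)].$$
Also $\log(\tilde s/s)(X_r)=\log(R_r/\tilde R_r)+\Lambda_r$. Multiplying this identity at $r=0$ by $R_0-\tilde R_0$ and taking expectations gives
$$\int\log\frac{\tilde s}s\;d(F_s-F_{\tilde s})=\mathbb E\left[(R_0-\tilde R_0)\log\frac{R_0}{\tilde R_0}\right].$$
The integrand on the right is positive unless $R_0=\tilde R_0$.

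If $F_s=F_{\tilde s}$, it follows that $R_r=\tilde R_r$ almost surely for each $r$. Then $\Lambda_1=\Lambda_0$, and so $(\tilde s/s)(X_1)=(\tilde s/s)(X_0)$ almost surely. The pair $(X_0,X_1)$ has a positive density on $\mathbb R^2$. Hence $\tilde s/s$ is constant almost everywhere.

**Showing that (iii) implies (i).** We first construct policies with a prescribed variance. After replacing $\mathcal A_0$ by its complement if necessary, $b=P_e[\varphi_e^2\mathbf 1\{A\in\mathcal A_0\}]>0$. Let $p=\pi_e(\mathcal A_0\mid C)$. For $x\in(0,1]$, multiply $\pi_e$ by $x$ on $\mathcal A_0$ and by $(1-xp)/(1-p)$ elsewhere.

The resulting policy has weights at most $1/x$. Its conditional variance is continuous in $x$, is at least $b/x$, and equals $P_e\varphi_e^2$ at $x=1$. So every variance $y\ge P_e\varphi_e^2$ is attained by a policy with weights at most $y/b$. Taking the largest suitable $x$ makes the choice measurable in $y$.

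Rescale $s$ so that $\underline s:=\inf s\ge P_e\varphi_e^2$. This does not change $F_s$. Put $\bar s=\sup s$ and $W=\bar s/b$, and let $\delta_t$ be the sequence that Lemma 2 provides for these constants. Let $g_t(z)$ be the average of $g$ over $[z-\sqrt{\delta_t},z+\sqrt{\delta_t}]$. In round $t$, use the policy with
$$\sigma_t^2=t^\gamma/g_t(Z_{t-1}).$$
This design is horizon-free and satisfies Assumption 2 with the stated constants.

For $t\le T$, the Lipschitz constant of $g_t$ is $O(\delta_T^{-1/2})$. Fix $v$, and choose $\eta>0$ with $t(v)\ge\eta T$. On $\{t(v)\le T\}$, Lemma 2 gives
$$\big|g_{t(v)}(Z_{t(v)-1})-g(\beta_v)\big|\le O_p(\delta_T^{1/2})+\sup_{t\ge\eta T}|g_t(\beta_v)-g(\beta_v)|.$$
The last term tends to zero in probability, because $g_t\to g$ almost everywhere by Lebesgue's differentiation theorem. So (8) holds, and $Z_T\Rightarrow F_s$. ∎

### B.4 Proof of Theorem 4

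**Part (a).** Up to scale, $g=1+(k-1)\mathbf 1\{|z|>c\}$ and $J=1+(k-1)\Gamma$. Theorem 1 gives (5), and the jump follows from the continuity of $h_s$. Strict monotonicity holds because $\Gamma>0$ almost surely.

The function $x\mapsto1/\{1+(k-1)x\}$ is convex on $[0,1]$. Jensen's inequality and the bound by its chord give (6) with $b_c=\mathbb E[\Gamma\mathbf 1\{|X_0|\le c\}]$. To evaluate this constant, let
$$y_0(z)=1+z\,\frac{\Phi(z)-1/2}{\phi(z)},\qquad y_1(z)=1-z\,\frac{1-\Phi(z)}{\phi(z)}.$$
Direct differentiation shows that $\mathcal Ly_i=y_i$ and $y_0'y_1-y_0y_1'=1/(2\phi)$. Define
$$y(z)=\begin{cases}-2\phi(c)y_1'(c)\,y_0(z),&|z|\le c,\\ 1-2\phi(c)y_0'(c)\,y_1(|z|),&|z|>c.\end{cases}$$
This function is bounded and $C^1$, and it solves $y-\mathcal Ly=\mathbf 1\{|z|>c\}$ away from $\pm c$. Itô's formula gives $y(z)=\mathbb E_z\Gamma$. Since $\phi\mathcal Ly=\frac12(\phi y')'$ and $y$ is even,
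$$b_c=\int_{-c}^c\mathcal Ly\,d\Phi=\phi(c)y'(c)=\{-2\phi(c)y_1'(c)\}\{\phi(c)y_0'(c)\}.$$
These are the two factors in the statement.

**Part (c).** Let $\zeta=\inf\{r\ge0:|X_r|\ge c\}$ and $p(r)=\Pr(\zeta>r)$. Expanding the constant function in the Dirichlet eigenfunctions gives $p(r)=\sum_j(\int\psi_j\,d\Phi)^2e^{-\lambda_jr}$. Hence
$$a_ce^{-\lambda r}\le p(r)\le e^{-\lambda r},\qquad e^{\lambda r}p(r)\to a_c.\tag{13}$$
By Lemma 2, $Z_T=\beta_{V_T/N_T}+o_p(1)$, and $V_T/N_T\in[\underline s,\bar s]$. Therefore
$$\liminf_T\Pr(|Z_T|\le c)\ge\Pr\Big(\max_{\underline s\le v\le\bar s}|\beta_v|<c\Big)=p(\log k)\ge a_ck^{-\lambda}.$$

**Part (b).** We first show that $\lambda<1/2$. The function $c^2-z^2$ vanishes at $\pm c$, and $-\mathcal L(c^2-z^2)=1-z^2$. Integrating by parts on $(-c,c)$,
$$\lambda\int\psi\,(c^2-z^2)\,d\Phi=\int\psi\,(1-z^2)\,d\Phi<c^{-2}\int\psi\,(c^2-z^2)\,d\Phi.$$
So $\lambda<c^{-2}\le1/2$.

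Next we bound the lower tail of $\Gamma$. On the time interval $[0,1]$, the law of $X$ started from $c$ has density
$$\exp\Big\{\tfrac14(1+c^2-X_1^2)-\tfrac18\textstyle\int_0^1X_r^2\,dr\Big\}\le e^{(1+c^2)/4}$$
with respect to Brownian motion started from $c$. Also $\Gamma\ge e^{-1}\int_0^1\mathbf 1\{X_r>c\}\,dr$. Lévy's arcsine law thus gives $\Pr_c(\Gamma<\epsilon)\le e^{(1+c^2)/4}\sqrt{e\epsilon}$. As $\lambda<1/2$, we get $\mathbb E_c[\Gamma^{-\lambda}]<\infty$.

On $\{|X_0|<c\}$, the strong Markov property and symmetry give $\Gamma=e^{-\zeta}\Gamma'$. Here $\Gamma'$ is independent of $(X_0,\zeta)$ and has the law of $\Gamma$ under $\Pr_c$. Hence $\mathrm{cov}(k)=\mathbb E\,\Xi((k-1)\Gamma')$, where
$$\Xi(x)=\mathbb E\left[\frac{\mathbf 1\{|X_0|<c\}}{1+xe^{-\zeta}}\right]=\int_0^\infty\frac{p(\log^+(x/y))}{(1+y)^2}\,dy.$$
We have $\int_0^\infty y^\lambda(1+y)^{-2}dy=\pi\lambda/\sin\pi\lambda$. By (13), $x^\lambda\Xi(x)$ is at most this constant for all $x>0$, and it converges to $a_c$ times this constant as $x\to\infty$. Dominated convergence, with a multiple of $\Gamma'^{-\lambda}$ as the dominating variable, completes the proof. ∎

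## Appendix C. Auxiliary Lemmas

**Lemma 1.** *For every $\epsilon>0$, $\max_{\epsilon T\le t\le T}|\hat Z_t-Z_t|\to_p0$.*

*Proof.* Let $e_j=\hat f_j-f$, and recall that $N_T\asymp T^{1+\gamma}$. By Assumptions 2 and 3,
$$\sum_{j\le T}\mathbb E[w_j^2e_j(O_j)^2\mid\mathcal F_{j-1}]\le WT^\gamma\sum_{j\le T}P_ee_j^2=o_p(N_T).$$
Lenglart's inequality and the second part of Assumption 3 then give
$$\sum_{j\le T}w_j^2e_j(O_j)^2=o_p(N_T),\qquad\max_{t\le T}\Big|\sum_{j\le t}w_je_j(O_j)\Big|=o_p(N_T^{1/2}).$$
So the numerator of $\hat Z_t$ is $M_t+o_p(N_T^{1/2})$, uniformly in $t\le T$.

By Doob's inequality, $\max_{t\le T}|M_t|$ and $\max_{t\le T}|\sum_{j\le t}w_j-t|$ are $O_p(N_T^{1/2})=o_p(T)$. Hence $\hat S_t\to_p\Psi$ uniformly over $\epsilon T\le t\le T$. Since $\sum_{j\le T}w_j^2=O_p(N_T)$, the triangle inequality in $\ell^2$ shows that the denominator is $(\sum_{j\le t}D_j^2)^{1/2}+o_p(N_T^{1/2})$ on this range.

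Finally, (1) and Doob's inequality give $\max_{t\le T}|\sum_{j\le t}D_j^2-V_t|=O_p(T^{(1+3\gamma)/2})=o_p(N_T)$. The claim follows because $V_t/N_T$ is bounded away from zero for $t\ge\epsilon T$. ∎

The proof is unchanged if the denominator is centered at another consistent estimate of $\Psi$ and omits the first $o(T)$ rounds, as in Theorem 3 of Leiner et al.

For the next lemma, continue $D_1,\dots,D_T$ past time $T$ by independent symmetric increments $\pm(\underline s\,t^\gamma)^{1/2}$. This preserves (1). Let $t(v)$ be the round for which $V_{t(v)-1}\le vN_T<V_{t(v)}$. By (1), $t(v)/T$ lies between two positive constants when $v$ ranges over a compact subset of $(0,\infty)$.

**Lemma 2.** *There is a sequence $\delta_T\downarrow0$, depending only on the constants in (1), with the following property. For any martingale difference sequence satisfying (1) and each $T$, an extension of the probability space carries a Brownian motion $B=B^{(T)}$ such that, for every $\epsilon>0$,*
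$$\sup_{\epsilon\le v\le\bar s}|Z_{t(v)-1}-\beta_v|=O_p(\delta_T).$$

*Proof.* We use the martingale functional central limit theorem (Helland, 1982, Theorem 3.2). It concerns a martingale difference array summed up to stopping times that are nondecreasing and right-continuous in $v$. If, for each $v$, the summed conditional variances converge in probability to $v$ and the conditional Lindeberg condition holds, then the partial sum process converges weakly to Brownian motion.

Here $t(v)-1$ is a stopping time, since $V$ is predictable. Also
$$0\le v-\frac{V_{t(v)-1}}{N_T}=O(1/T),\qquad N_T^{-2}\sum_{t<t(v)}\mathbb E[D_t^4\mid\mathcal F_{t-1}]=O(T^{\gamma-1}).\tag{14}$$
So $v\mapsto N_T^{-1/2}M_{t(v)-1}$ converges weakly to Brownian motion, for every array satisfying (1).

For a given sequence and a given $T$, consider the infimum of those $\delta$ for which some coupling has
$$\Pr\Big\{\sup_{v\le\bar s}\big|N_T^{-1/2}M_{t(v)-1}-B_v\big|>\delta\Big\}\le\delta.$$
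Let $d_T$ be the supremum of this infimum over all sequences satisfying (1). Choose a nearly worst sequence for each $T$, and apply Skorokhod's representation theorem to the resulting array. The limit is continuous, so the convergence is locally uniform, and $d_T\to0$.

Take $\delta_T=T^{-1}+\sup_{T'\ge T}d_{T'}$. Dividing by $(V_{t(v)-1}/N_T)^{1/2}$ and using (14) gives the claim. ∎

Taking $v=V_t/N_T$ shows that $Z_t=\beta_{V_t/N_T}+o_p(1)$ uniformly over $\epsilon T\le t\le T$. In particular, a lag of $o_p(T)$ rounds changes $Z_t$ by $o_p(1)$, uniformly on this range.

**Lemma 3.** *Let $F$ be a distribution function with bounded $q=dF/d\Phi$. Let $u$ be bounded and measurable, with $\int u\,\mathcal L\chi\,d\Phi=\int(q-1)\chi\,d\Phi$ for all $\chi\in C_c^\infty$. Then $u-U_F$ is constant almost everywhere.*

*Proof.* Since $\phi\mathcal L\chi=\frac12(\phi\chi')'$, the hypothesis says that $(\phi u')'=2(q-1)\phi$ in the sense of distributions. So $\phi u'=2(F-\Phi)+b$ for a constant $b$. As $z\to\infty$ we have $F-\Phi\to0$ and $1/\phi\to\infty$. If $b\ne0$, then $u$ would be unbounded. Hence $b=0$ and $u'=U_F'$. ∎
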